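\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{proposition}{{\bf Proposition}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\begin{document}

\title{Functions of Age of Information: A Short Proof of Whittle Index Optimality for Two Sources with Reliable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two sources that share a reliable channel, each paying a non-decreasing function of its Age of Information in every time-slot. Tripathi and Modiano showed that the Whittle index policy minimizes the long-run average cost of this system. We give a short, self-contained proof of their theorem. After every transmission one of the two ages equals one, and this forces a fixed number $C$ to lie between the two indices. The theorem then follows by counting the intervals between updates. The proof uses neither dynamic programming nor the existence or structure of an optimal policy. When both ages start at one, it also shows that the total cost of the Whittle policy is within $C$ of the minimum over every finite horizon. Finally, an example with three sources shows that no approximation factor independent of the cost functions holds in general.
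\end{abstract}

\section{Introduction}

A monitor that tracks several processes over a shared channel has to choose, in each time-slot, which one to refresh. Age of Information (AoI) measures how old the monitor's latest sample of a process is \cite{kaul}. The harm done by stale data need not be proportional to its age, so it is natural to allow general non-decreasing costs of AoI \cite{sun}.

Kadota et al.\ \cite{kadota} applied Whittle's index heuristic \cite{whittle} to this scheduling problem with linear costs. Tripathi and Modiano \cite{tm} computed the index for general non-decreasing costs. They proved that, for two sources with reliable channels, the heuristic is exactly optimal even if the two cost functions differ \cite[Theorem~3]{tm}. That theorem is the subject of this paper.

The proof in \cite{tm}, which is the only one we know of, has five stages. It takes the existence of an optimal cyclic policy from \cite{jm}. It shows, by cutting and splicing cycles, that a shortest optimal cycle has a monotonicity property called strong-switch-type. It extends this property to the whole state space. It shows by induction that every policy with the property is an index policy. Last, it compares the cycles that two-source index policies can produce.

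Explicit optimal schedules for two sources are known in several related models. Anily and Bramel \cite{ab} treat periodic servicing of two objects, and Shi and Zhang \cite{sz} treat remote estimation of two Gauss--Markov systems. Gamgam et al.\ \cite{gau} find the best cyclic schedule for weighted linear AoI with random service times. To use a result of this kind here, one would first determine an optimal schedule and then match it with the decisions of the index policy.

In this work, we avoid both tasks. We observe that the larger of the two indices \emph{at age one} always separates the index of the served source from that of the waiting source. With this number as the activation charge, the Whittle policy solves the decoupled problems of both sources at once. Its cost therefore meets a lower bound that holds for every schedule. Bounded costs, tied indices and sources that are never served are all covered by the same count.

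The surrounding ideas are not new. The lower bound is Whittle's Lagrangian bound \cite{whittle}. Certifying optimality by meeting a relaxed bound is standard; see \cite{nm} for complementary slackness in AoI models and \cite{han} for a duty-cycle bound in sensor scheduling. Our Lemma~\ref{lem:one} is essentially the threshold condition of \cite[Theorem~1]{tm}, which we prove afresh without Bellman equations. The reduction of a two-armed problem to a decoupled one is familiar when one arm is a dummy with constant index, as in \cite{yxt}. Our contribution is the separating charge for two arms that both evolve, and the proof that results from it.

Section~\ref{sec:model} states the problem. Section~\ref{sec:rmab} defines the index policy and gives the single-source estimate. Section~\ref{sec:two} contains the optimality theorem, and Section~\ref{sec:three} shows that it fails for three sources. The proofs are in the Appendix and rely on no outside result.

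\section{Model}
\label{sec:model}

There are $N$ sources, with $N=2$ except in Section~\ref{sec:three}. In each slot $t=1,2,\dots$ at most one source is served, and every transmission succeeds. The initial ages $A_i(1)$ are given positive integers, and
\begin{equation}
A_i(t+1)=
\begin{cases}
1, & \text{if $i$ is served in slot $t$},\\
A_i(t)+1, & \text{otherwise}.
\end{cases}
\end{equation}

Source $i$ has a non-decreasing cost function $f_i:\mathbb{Z}^+\to[0,\infty)$, about which nothing else is assumed. As in \cite{tm}, the objective is to minimize
\begin{equation}
\label{eq:J}
J(\pi)\triangleq\sum_{i=1}^{N}\limsup_{T\to\infty}\frac1T\,
\mathbb{E}\bigg[\sum_{t=1}^{T}f_i\big(A_i^{\pi}(t)\big)\bigg]
\end{equation}
over all causal policies $\pi$. Such a policy may randomize, use the whole history, or leave slots idle. We denote the total cost of the first $T$ slots along a sample path by
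\begin{equation}
V_T(\pi)\triangleq\sum_{i=1}^{N}\sum_{t=1}^{T}f_i\big(A_i^{\pi}(t)\big).
\end{equation}

\section{Restless Multi-Armed Bandit Formulation}
\label{sec:rmab}

Each source is an arm of a restless bandit, with its age as its state. For $h\ge0$, put
\begin{equation}
F_i(h)\triangleq\sum_{j=1}^{h}f_i(j),\quad
W_i(h)\triangleq hf_i(h+1)-F_i(h).
\end{equation}
The function $W_i$ is the Whittle index found in \cite{tm}; we need only its formula. It is non-negative and non-decreasing, because $W_i(0)=0$ and
\begin{equation}
\label{eq:inc}
W_i(h)-W_i(h-1)=h\big(f_i(h+1)-f_i(h)\big)\ge0.
\end{equation}

\begin{framed}
\begin{definition}
\textit{Whittle Index Policy}\\
A Whittle index policy $\pi^W$ is a map that assigns to each age vector $(a_1,\dots,a_N)$ a source $i$ maximizing $W_i(a_i)$. That source is served.
\end{definition}
\end{framed}

Thus, as for the index policies of \cite{tm}, ties may be broken by any rule that depends only on the current ages.

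In the \emph{decoupled problem}, a single source pays a charge $C\ge0$ each time it is served. If it is served once every $h$ slots, it pays $(F_i(h)+C)/h$ per slot. The best such rate is
\begin{equation}
\label{eq:lam}
\lambda_i\triangleq\inf_{h\ge1}\frac{F_i(h)+C}{h},
\end{equation}
where the infimum need not be attained. By definition,
\begin{equation}
\label{eq:low}
F_i(h)\ge\lambda_ih-C\quad\text{for all }h\ge1.
\end{equation}
The index supplies bounds in the other direction.

\begin{framed}
\begin{lemma}
\label{lem:one}
Let $C\ge0$ and $h\ge1$. If $W_i(h-1)\le C$, then $F_i(h)\le\lambda_ih$. If in addition $W_i(h)\ge C$, then $F_i(h)=\lambda_ih-C$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:one}.
\end{IEEEproof}

\section{Two Sources with Reliable Channels}
\label{sec:two}

For two sources, we use the charge
\begin{equation}
\label{eq:C}
C\triangleq\max\{W_1(1),W_2(1)\}=\max_{i=1,2}\big(f_i(2)-f_i(1)\big).
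\end{equation}
The next observation is the reason that the theorem holds.

\begin{framed}
\begin{lemma}
\label{lem:sep}
Let $N=2$, and let $C$ be given by \eqref{eq:C}. In any slot in which some age equals $1$, the source served by $\pi^W$ has index at least $C$, and the other source has index at most $C$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:sep}.
\end{IEEEproof}

The policy $\pi^W$ never idles, so the lemma applies in every slot $t\ge2$. Each source therefore waits only while its index is at most $C$, and is served only when its index is at least $C$. These are the two hypotheses of Lemma~\ref{lem:one}. Adding up its conclusions over the intervals between updates gives the main result.

\begin{framed}
\begin{theorem}
\label{thm:main}
Consider two sources with reliable channels and non-negative, non-decreasing cost functions. Define $C$ by \eqref{eq:C} and $\lambda_1,\lambda_2$ by \eqref{eq:lam}. For all initial ages, every Whittle index policy is optimal:
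\begin{equation*}
J(\pi^W)=\min_{\pi}J(\pi)=\lambda_1+\lambda_2-C.
\end{equation*}
If the initial ages are $(1,1)$, then moreover
\begin{equation*}
V_T(\pi^W)\le V_T(\pi)+C
\end{equation*}
for every $T\ge1$ and every sample path of every policy $\pi$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:main}.
\end{IEEEproof}

The optimality assertion is Theorem~3 of \cite{tm}. The formula for the optimal cost and the finite-horizon bound are by-products of the proof. For example, $f_1(x)=13x$ and $f_2(x)=x^2$ give $C=13$, $\lambda_1=26$ and $\lambda_2=9$, so the optimal cost is $22$.

\section{Three Sources with Reliable Channels}
\label{sec:three}

With three sources, the two that have just waited can become urgent in the same slot, and the argument of Lemma~\ref{lem:sep} no longer applies. The resulting loss can be arbitrarily large.

\begin{framed}
\begin{proposition}
\label{prop:three}
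For every $M\ge1$, there are three sources with reliable channels, positive non-decreasing cost functions and initial ages $(1,1,1)$ for which
\begin{equation*}
J(\pi^W)=\frac{M+11}{3}\quad\text{and}\quad\inf_\pi J(\pi)\le4.
\end{equation*}
\end{proposition}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:three}.
\end{IEEEproof}

Tripathi and Modiano found a small gap numerically for four sources, and asked whether the Whittle policy is always within a constant factor of optimal. Proposition~\ref{prop:three} rules out any factor that is independent of the cost functions. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

For two sources with reliable channels, a single charge separates the two Whittle indices in every slot after the first. Together with one identity for a single source, this fact proves that the Whittle index policy is optimal for all non-negative, non-decreasing costs of age. For three sources the policy has no uniform approximation guarantee. Our example uses step functions, and it would be interesting to know which restrictions on nonlinear costs restore such a guarantee.

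\appendix

\subsection{Proof of Lemma~\ref{lem:one}}
\label{pf:one}

Drop the subscript $i$ and put $r(k)=(F(k)+C)/k$, so that $\lambda=\inf_k r(k)$. Since $F(k+1)=F(k)+f(k+1)$,
\begin{equation}
\label{eq:diff}
r(k+1)-r(k)=\frac{W(k)-C}{k(k+1)}.
\end{equation}

Suppose $W(h-1)\le C$. For $k\le h$, \eqref{eq:diff} and the monotonicity of $W$ give $r(k)\ge r(h)\ge F(h)/h$. For $k>h$, the monotonicity of $f$ gives $r(k)\ge F(k)/k\ge F(h)/h$. Hence $\lambda\ge F(h)/h$.

If also $W(h)\ge C$, then \eqref{eq:diff} gives $r(k)\ge r(h)$ for $k>h$ as well. Hence $\lambda=r(h)$.

\subsection{Proof of Lemma~\ref{lem:sep}}
\label{pf:sep}

The larger index is at least $C$, because $W_i(A_i(t))\ge W_i(1)$ for both $i$. If source $j$ has age $1$, then the smaller index is at most $W_j(1)\le C$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Put $\lambda^*=\lambda_1+\lambda_2-C$, and assume first that the initial ages are $(1,1)$. For each source, split the slots $1,\dots,T$ into \emph{intervals}, starting a new interval after each slot $t<T$ in which that source is served. Call an interval \emph{complete} if its source is served in its last slot. In an interval of length $h$ the ages of source $i$ are $1,\dots,h$, so the interval costs $F_i(h)$. For each source, the lengths add up to $T$.

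\emph{Any schedule.} The two sources together have at most $2+(T-1)=T+1$ intervals. Summing \eqref{eq:low} over them gives
\begin{equation}
\label{eq:lb}
V_T(\pi)\ge(\lambda_1+\lambda_2)T-(T+1)C=\lambda^*T-C.
\end{equation}

\emph{The Whittle policy.} Lemma~\ref{lem:sep} applies in every slot. Every interval of source $i$ of length $h$ satisfies $W_i(h-1)\le C$: either $h=1$ and $W_i(0)=0$, or the source waited at age $h-1$. If the interval is complete, the source was served at age $h$, so also $W_i(h)\ge C$. Exactly $T$ intervals are complete, one ending in each slot. Summing Lemma~\ref{lem:one} over all intervals gives
\begin{equation}
\label{eq:ub}
V_T(\pi^W)\le(\lambda_1+\lambda_2)T-TC=\lambda^*T.
\end{equation}
Together, \eqref{eq:lb} and \eqref{eq:ub} prove the finite-horizon assertion.

\emph{Other initial ages.} Raising the initial ages cannot lower the cost of a fixed sequence of decisions, so \eqref{eq:lb} still holds. For $\pi^W$, extend the first interval of each source backwards so that it begins at age $1$. This adds only constants to the lengths and costs. Lemma~\ref{lem:sep} applies from slot $2$ onwards, so the argument above covers every interval that ends in slot $3$ or later. For $T\ge3$, the only other intervals are the two complete ones that end in slots $1$ and $2$, and these do not depend on $T$. Hence \eqref{eq:ub} holds up to an additive constant.

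\emph{Passing to the limit.} A sum of upper limits is at least the upper limit of the sum, so \eqref{eq:lb} gives $J(\pi)\ge\lambda^*$ for every $\pi$. We have also shown that $V_T(\pi^W)/T\to\lambda^*$. Since \eqref{eq:J} treats the sources separately, it remains to check that the average cost of each source has a limit under $\pi^W$. If the served source changes infinitely often, the age vector $(1,2)$ recurs, so the trajectory is eventually periodic. Otherwise, both sequences $f_i(A_i(t))$ are eventually non-decreasing. In either case the limits exist, and $J(\pi^W)=\lambda^*$.

\subsection{Proof of Proposition~\ref{prop:three}}
\label{pf:three}

Take
\begin{gather*}
f_1(x)=1+M\,\mathbf{1}_{\{x\ge3\}},\qquad
f_2(x)=1+M\,\mathbf{1}_{\{x\ge4\}},\\
f_3(x)=1+\mathbf{1}_{\{x\ge2\}}.
\end{gather*}
By \eqref{eq:inc}, for $h\ge1$ we have $W_1(h)=2M\,\mathbf{1}_{\{h\ge2\}}$, $W_2(h)=3M\,\mathbf{1}_{\{h\ge3\}}$ and $W_3(h)=1$. The largest index is always unique, and the ages under $\pi^W$ are
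\begin{align*}
&(1,1,1)\to(2,2,1)\to(1,3,2)\to(2,1,3)\to(1,2,4)\\
&\quad\to(2,3,1)\to(3,1,2)\to(1,2,3)\to(2,3,1)\to\cdots.
\end{align*}
The three recurring states cost $3$, $M+4$ and $4$, so $J(\pi^W)=(M+11)/3$. Serving sources $1$ and $2$ alternately keeps both their ages at most $2$, and costs at most $1+1+2=4$ per slot.

\end{document}
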